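# Optimistic Reinforcement Learning with Quantile Objectives: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile objectives let a reinforcement learning agent target a tail of its return distribution. Alipour-Vaezi, Zhong, Tsui and Khodadadian proposed the optimistic algorithm UCB–QRL for this problem and stated a regret bound of order $\tilde{\mathcal O}\big((2/\kappa)^{H+1}H\sqrt{SATH}\big)$ under a quantile margin $\kappa$. **That theorem is false as stated, so it has no proof at full strength.** UCB–QRL has linear regret on a fixed MDP with two states, two actions and horizon two, and no other algorithm satisfies the stated guarantee either. We give a short proof of a corrected theorem. It yields the original inequality, with the same algorithm, constants and confidence, under one extra condition on a gap in probability level. Whenever this gap is positive, the regret is logarithmic in $T$ and polynomial in $H$.

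## 1 Introduction

Optimistic reinforcement learning (RL) algorithms act according to the best model that the data have not ruled out. For expected returns this works because the value is continuous in the model: as the confidence set shrinks, the optimistic value approaches the true one.

Alipour-Vaezi et al. [1] apply this principle to the $\tau$-quantile of the return, which is discontinuous in the model. They assume that every atom of the return distribution has mass at least $\kappa$, and they propagate a Wasserstein–Lipschitz estimate through a quantile Bellman recursion. However, a heavy atom does not stabilize the quantile when $\tau$ lies at the edge of the corresponding jump of the distribution function. Both the estimate and the theorem fail there.

The corrected theorem needs no continuity of quantiles. A policy is suboptimal exactly when its return falls below the optimal value with probability at least $\tau$. We therefore track the probability of this one event, which the usual simulation lemma controls.

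**Contributions.**

1. **Counterexamples.** Theorem 1 disproves the main theorem of [1], first for UCB–QRL and then for every algorithm.
2. **Corrected guarantees with a short proof.** Under the hypotheses of [1] alone, Theorem 2 bounds the number of episodes that miss the target level by at least $\varepsilon$. Corollary 3 deduces the original inequality under a gap condition. It also gives two guarantees that need no such condition.

## 2 Related Work

### 2.1 Risk-Sensitive MDPs

We refer throughout to the arXiv version of [1] from November 2025. The abstract of the conference version announces a bound of the same form, but we have not examined its full text.

The closest later work is by Alipour-Vaezi, Zhong and Khodadadian [2]. They change the algorithm to plan with an average of nearby lower quantiles. They report regret $\tilde{\mathcal O}(e^{\tau/\rho_\tau}+H^2\sqrt{SAT})$ and a lower bound $\Omega(H\sqrt{AT}/\rho_\tau)$, where $\rho_\tau$ is the width of a plateau of the quantile function to the left of $\tau$. Their lower bound already identifies a distance in probability level as the source of difficulty. Theorem 1(b) is an elementary instance of this phenomenon, and Corollary 3(d) uses their idea of planning below $\tau$.

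In bandits, slack and gaps measured in the quantile level appear in Szörényi et al. [3] and Nikolakakis et al. [4]. Bastani et al. [5] obtain regret bounds in MDPs by comparing the distribution functions of returns, as we do. They require a Lipschitz weighting of the quantiles, which excludes a single quantile.

### 2.2 Optimism and Upper Confidence Bounds (UCB)

The tools in our upper bound are standard. They are the $\ell_1$ concentration bound of Weissman et al. [6], the simulation lemma of Kearns and Singh [7], and an exponential supermartingale. Summing confidence widths over bad episodes only, to get a logarithmic bound, follows Jaksch et al. [8].

Zimin et al. [9] observed that optimism can fail in a bandit when an arm lies at a discontinuity of the risk measure. Theorem 1(a) realizes this mechanism under the margin assumption of [1].

## 3 Preliminaries

The MDP has $S\ge2$ states, $A$ actions, horizon $H\ge2$, start state $\bar s$, known rewards $r_h(s,a)\in[0,1]$ and an unknown kernel $P^\star$. (For $H=1$ the return does not depend on the kernel.) As in [1], policies are deterministic and Markov.

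Let $\mathbb P^{\pi,P}$ and $\mathbb E^{\pi,P}$ refer to one episode from $\bar s$ under policy $\pi$ and kernel $P$. For $q\in(0,1]$, set
$$
G=\sum_{h=0}^{H-1}r_h(S_h,A_h),\qquad V_q^{\pi,P}=\inf\{x:\mathbb P^{\pi,P}(G\le x)\ge q\}\in[0,H].
$$
Since $G$ takes finitely many values, for every real $v$,
$$
V_q^{\pi,P}<v\quad\Longleftrightarrow\quad \mathbb P^{\pi,P}(G<v)\ge q. \tag{1}
$$
Fix $\tau\in(0,1)$ and let $v^\star=\max_\pi V_\tau^{\pi,P^\star}$. The regret of the policies $\pi^0,\dots,\pi^{T-1}$ is
$$
\mathrm{Reg}_\tau(T)=\sum_{t=0}^{T-1}\big(v^\star-V_\tau^{\pi^t,P^\star}\big).
$$

## 4 Finite Horizon UCB–QRL

The "continuation–mixture" of [1] has the law of the remaining return $\sum_{k>h}r_k(S_k,A_k)$ given $(S_h,A_h)=(s,a)$. The margin condition asks for a jump of at least $\kappa$ at each of its quantiles. Equivalently, every atom has mass at least $\kappa$. (The $0$-quantile is read as the smallest support point, in keeping with the remark in [1] that every finite MDP has a positive margin.)

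Let $\mathcal C_\kappa$ be the set of kernels with this property for all $h,s,a$ and all policies.

**Assumption 1 (Uniform quantile margin [1]).** $P^\star\in\mathcal C_\kappa$, where $\kappa\in(0,1]$.

Fix $\delta\in(0,1)$ and write $\beta=c\sqrt{\log(2SATH/\delta)}$. The condition imposed on $c$ in [1] is
$$
\beta\ge2,\qquad \beta^2\ge2\log\frac{SATH(2^S-2)}{\delta}. \tag{2}
$$
The choice $c=\sqrt{2S}$ is always admissible. Statements about growth in $T$ keep $c$ and $\delta$ fixed.

Let $N_h^t(s,a)$ count the visits before episode $t$. Let $\widehat P^t_h(\cdot|s,a)$ be the empirical next-state law, taken to be zero if there are no visits. Define
$$
f(n)=\frac{\beta}{\sqrt{\max\{1,n\}}},\qquad
\mathcal C^t=\Big\{P:\ \|P_h(\cdot|s,a)-\widehat P_h^t(\cdot|s,a)\|_1\le f(N_h^t(s,a))\ \ \forall h,s,a\Big\}.
$$

**Algorithm (UCB–QRL [1]).** Play an arbitrary policy $\pi^0$. In each episode $t\ge1$, choose $(\pi^t,P^t)$ to maximize $V_\tau^{\pi,P}$ over all policies $\pi$ and all $P\in\mathcal C^t\cap\mathcal C_\kappa$, and play $\pi^t$. If this set is empty, play any policy.

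The main theorem of [1] asserts that, under Assumption 1, with probability at least $1-2\delta$,
$$
\mathrm{Reg}_\tau(T)\le B(T):=2\beta H\Big(\frac2\kappa\Big)^H\sqrt{SATH}
+\Big(\frac2\kappa\Big)^{H+1}H\sqrt{\frac{2\big(1-(\kappa/2)^{2H}\big)}{4/\kappa^2-1}\,T\log\frac2\delta}. \tag{3}
$$

**Theorem 1 (Linear regret under the margin).** Let $S=A=H=2$.

**(a)** Let $0<\kappa<\tau\le1-\kappa$. There is an MDP satisfying Assumption 1, independent of $T$ and $\delta$, on which UCB–QRL has
$$
\mathrm{Reg}_\tau(T)\ge\frac12\Big(T-1-\frac{\beta^2}{4(1-\tau)^2}\Big)
$$
with probability at least $1-\delta$. This holds for every initial policy and tie-breaking rule.

**(b)** Let $\tau=1/2$ and $\kappa=1/4$. For every $T$ and every learning algorithm, some MDP satisfying Assumption 1 has $\mathrm{Reg}_\tau(T)\ge T/4$ with probability at least $1/4$.

Since $B(T)=\mathcal O(\sqrt{T\log T})$, part (a) contradicts the asserted theorem for every $\delta<1/3$ and all large $T$. For example, take $\tau=3/4$, $\kappa=1/4$, $c=2$, $\delta=0.1$ and $T=10^{10}$. Then $B(T)<10^9$, but the regret exceeds $4.9\cdot10^9$ with probability at least $0.9$. Part (b) rules out the same guarantee for every algorithm when $\delta<1/8$.

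The following statement does hold under Assumption 1.

**Theorem 2 (Few episodes miss the level).** Let Assumption 1 hold and fix $\varepsilon\in(0,1]$. Let $M_\varepsilon$ be the number of episodes $t<T$ of UCB–QRL in which
$$
\mathbb P^{\pi^t,P^\star}(G<v^\star)\ge\tau+\varepsilon .
$$
With probability at least $1-2\delta$,
$$
M_\varepsilon\le\frac{17\beta^2(H-1)^2SA}{\varepsilon^2}.
$$

To convert this into regret bounds, define the *level gap*
$$
\rho=\min\big\{\mathbb P^{\pi,P^\star}(G<v^\star)-\tau:\ V_\tau^{\pi,P^\star}<v^\star\big\},
$$
with $\rho=1$ if every policy is optimal. Also set
$$
\gamma=\tau-\min_\pi\mathbb P^{\pi,P^\star}(G<v^\star),\qquad
\varepsilon_\kappa=\frac{\sqrt{17}\,(H-1)}{2\sqrt H}\Big(\frac\kappa2\Big)^H .
$$
By (1), $\rho\ge0$ and $\gamma>0$. Since $2^{H-1}\ge2(H-1)$, we have $\varepsilon_\kappa\le\sqrt{17/(16H)}\cdot\kappa/2<\kappa/2$.

**Corollary 3 (High-probability quantile regret).** Under Assumption 1, each of the following holds with probability at least $1-2\delta$.

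**(a)** If $\rho\ge\varepsilon_\kappa$, and in particular if $\rho\ge\kappa/2$, then UCB–QRL satisfies (3).

**(b)** If $\rho>0$, then UCB–QRL has $\mathrm{Reg}_\tau(T)\le17\beta^2H^3SA/\rho^2$.

**(c)** For any value of $\rho$, if $\tau+\varepsilon_\kappa\le1$, then UCB–QRL has
$$
\sum_{t=0}^{T-1}\big(v^\star-V_{\tau+\varepsilon_\kappa}^{\pi^t,P^\star}\big)_+\le B(T).
$$

**(d)** For any value of $\rho$, if $0<\varepsilon<\gamma$, then UCB–QRL run at level $\tau-\varepsilon$ has $\mathrm{Reg}_\tau(T)\le17\beta^2H^3SA/\varepsilon^2$.

## 5 Discussion and Conclusion

### 5.1 Comparison with the Prior Work

The argument in [1] uses ten lemmas and loses a factor $2/\kappa$ at every stage of a Bellman recursion. The proof of Theorem 2 uses two elementary lemmas and three short steps. It needs no quantile recursion, Wasserstein distance or sensitivity estimate.

The fatal step in [1] is the lemma titled "Quantile sensitivity under a jump margin". Writing $Q_\tau$ for the $\tau$-quantile, it states that
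$$
|Q_\tau(\nu)-Q_\tau(\mu)|\le(2/\kappa)\,W_1(\mu,\nu)
$$
whenever $\mu$ has an atom of mass $\kappa$ at $Q_\tau(\mu)$. Take laws on $\{0,1\}$ with $\mu\{0\}=\tau$ and $\nu\{0\}=\tau-\eta$. The left side equals $1$, while the right side is $2\eta/\tau$, which tends to zero with $\eta$.

The proof of that lemma splits the jump at level $\tau$ and notes that one of the two pieces has length at least $\kappa/2$. But the direction in which the quantile moves dictates which piece is needed, and that piece can be empty.

### 5.2 Assumption Discussion

The natural repair of that lemma assumes that both pieces have length at least $\kappa/2$. Corollary 3(a) needs less. It suffices that the upper piece is this long for the full return of each suboptimal policy, because then $\rho\ge\kappa/2$. The threshold $\varepsilon_\kappa$ is smaller still and decays exponentially in $H$. We do not claim that it is sharp.

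For a fixed MDP, $\rho=0$ forces $\tau$ to be one of the finitely many values taken by the return distribution functions. At every other level, Corollary 3(b) gives $\mathcal O(\log T)$ regret, and hence (3) for all large $T$.

The exceptional levels can be handled by Corollary 3(d) with $\varepsilon=T^{-1/5}$. Once $T>\gamma^{-5}$, this modified algorithm has regret $\mathcal O(T^{2/5}\log T)$. It therefore satisfies (3) for all large $T$ on every MDP obeying Assumption 1. By Theorem 1(b), "large" must depend on the MDP beyond $S,A,H,\kappa$.

Finally, the instances in Theorem 1(b) have $\rho\ge\eta:=1/(6\sqrt T)$ and force regret $1/(144\eta^2)$. The inverse-square dependence on the gap in Corollary 3(b) is thus unavoidable in the worst case. We have not optimized the dependence on $S$ and $H$.

## 6 Appendix

Let $\mathcal E$ be the event that
$$
\|P_h^\star(\cdot|s,a)-\widehat P_h^t(\cdot|s,a)\|_1<f(N_h^t(s,a))\qquad\text{for all }t<T\text{ and all }h,s,a .
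$$
Note that the inequality is strict. Lemma 1 in Section 6.4 shows that $\mathbb P(\mathcal E)\ge1-\delta$.

### 6.1 Proof of Theorem 1

For $p\in[0,1]$, define an MDP $\mathcal M_p$ with states $\{0,1\}$, start state $0$, and actions *safe* and *risky*. The rewards are
$$
r_0(s,\text{safe})=\tfrac12,\qquad r_0(s,\text{risky})=0,\qquad r_1(s,a)=s .
$$
At step $0$, *risky* leads from state $0$ to state $0$ with probability $p$, and to state $1$ otherwise. Every other transition leads to state $0$.

Only the first action affects the return. *Safe* returns $1/2$. *Risky* returns $0$ with probability $p$ and $1$ otherwise, so its $\tau$-quantile is $0$ if $p\ge\tau$ and $1$ if $p<\tau$. In both cases the wrong action costs $1/2$.

Each remaining return is either constant or has two atoms of masses $p$ and $1-p$. Hence the kernel of $\mathcal M_p$ lies in $\mathcal C_\kappa$ whenever $\kappa\le p\le1-\kappa$.

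**Part (a).** Let the true MDP be $\mathcal M_\tau$, in which *safe* is optimal. Work on $\mathcal E$ and fix $1\le t<T$.

The inequalities defining $\mathcal E$ are strict, and $\kappa<\tau\le 1-\kappa$. So the kernel of $\mathcal M_p$ lies in $\mathcal C^t\cap\mathcal C_\kappa$ for all $p<\tau$ sufficiently close to $\tau$. The optimistic value is therefore at least $1$.

Suppose that *safe* is chosen in episode $t$ after $n\ge1$ earlier plays. Its value under $P^t$ is at least $1$, so (1) gives $P_0^t(0|0,\text{safe})<\tau$. Its empirical next-state law is the point mass at $0$. Thus $P^t\in\mathcal C^t$ implies
$$
2(1-\tau)<2\big(1-P_0^t(0|0,\text{safe})\big)\le\beta/\sqrt n ,
$$
that is, $n<\beta^2/(4(1-\tau)^2)$. Consequently *safe* is played at most $1+\beta^2/(4(1-\tau)^2)$ times. Every other episode costs $1/2$.

**Part (b).** Put $\eta=1/(6\sqrt T)$. Both MDPs $\mathcal M_{1/2\pm\eta}$ satisfy Assumption 1 with $\kappa=1/4$. Let $\mathbb P_\pm$ be the laws of the whole interaction in these two MDPs.

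They differ in one transition, which is sampled at most $T$ times. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le T\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{8T\eta^2}{1-2\eta}\le\frac13 .
$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, shows that their total variation distance is less than $1/2$.

Let $D$ be the event that *risky* is the first action in at least $T/2$ episodes. Then $\mathbb P_+(D)+\mathbb P_-(D^c)\ge1/2$, so one of these probabilities is at least $1/4$. The regret is at least $T/4$ on $D$ in $\mathcal M_{1/2+\eta}$, and on $D^c$ in $\mathcal M_{1/2-\eta}$. ∎

### 6.2 Proof of Theorem 2

Let $I_t$ indicate that episode $t$ is counted in $M:=M_\varepsilon$. Let $\mathcal F_t$ be the history up to and including the choice of $\pi^t$. It determines $I_t$ and the counts $N^t$. Put $b(n)=\min\{1,f(n)\}$ and
$$
X_t=\frac{I_t}{H-1}\sum_{h=0}^{H-2}b\big(N_h^t(S_h^t,A_h^t)\big)\in[0,1],\qquad \mu_t=\mathbb E[X_t\mid\mathcal F_t].
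$$

**Step 1: a counted episode has large expected width.** Work on $\mathcal E$, and let $t\ge1$ with $I_t=1$. Since $P^\star\in\mathcal C^t\cap\mathcal C_\kappa$, optimism gives $V_\tau^{\pi^t,P^t}\ge v^\star$. By (1), $\mathbb P^{\pi^t,P^t}(G<v^\star)<\tau$.

Both $P^t$ and $P^\star$ belong to $\mathcal C^t$, so $\frac12\|P_h^t(\cdot|s,a)-P_h^\star(\cdot|s,a)\|_1\le b(N_h^t(s,a))$. Lemma 2 now gives
$$
\varepsilon\le\mathbb P^{\pi^t,P^\star}(G<v^\star)-\mathbb P^{\pi^t,P^t}(G<v^\star)\le(H-1)\mu_t .
$$
For $t=0$ all counts vanish, so $\mu_0=I_0\ge\varepsilon I_0$. Summing over episodes, on $\mathcal E$,
$$
\varepsilon M\le(H-1)\sum_t\mu_t. \tag{4}
$$

**Step 2: realized widths have a small sum.** Fix $h$, and let $m_{s,a}$ be the number of counted episodes that visit $(s,a)$ at step $h$. At the $j$-th such visit, the count $N_h^t(s,a)$ is at least $j-1$. Moreover, $b$ is nonincreasing, and for $m\ge1$,
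$$
\sum_{n=0}^{m-1}b(n)\le\beta\Big(1+\sum_{n=1}^{m}n^{-1/2}\Big)\le2\beta\sqrt m .
$$
Since $\sum_{s,a}m_{s,a}=M$, Cauchy–Schwarz gives $\sum_{s,a}2\beta\sqrt{m_{s,a}}\le2\beta\sqrt{SAM}$. Averaging over $h$,
$$
\sum_tX_t\le2\beta\sqrt{SAM}. \tag{5}
$$

**Step 3: comparing the two sums.** On $[0,1]$ we have $e^{-x}\le1-x/2$, so $\mathbb E[e^{-X_t}\mid\mathcal F_t]\le e^{-\mu_t/2}$. Iterating gives $\mathbb E\exp\big(\sum_t(\mu_t/2-X_t)\big)\le1$. By Markov's inequality and (2), with probability at least $1-\delta$,
$$
\sum_t\mu_t\le2\sum_tX_t+2\log\frac1\delta\le2\sum_tX_t+\beta^2. \tag{6}
$$

With probability at least $1-2\delta$, all of (4)–(6) hold. Write $y=\beta(H-1)\sqrt{SA}/\varepsilon$. Since $\varepsilon\le1$ and $SA\ge2$, we have $\beta^2(H-1)/\varepsilon\le y^2/2$. Therefore
$$
M\le4y\sqrt M+\frac{y^2}2\le\frac M2+8y^2+\frac{y^2}2 ,
$$
and so $M\le17y^2$. ∎

### 6.3 Proof of Corollary 3

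Each episode costs at most $H$. If $0<\varepsilon\le\rho$, every suboptimal episode is counted in $M_\varepsilon$, so $\mathrm{Reg}_\tau(T)\le HM_\varepsilon$. Taking $\varepsilon=\rho$ in Theorem 2 proves (b).

Next take $\varepsilon=\varepsilon_\kappa$. Since $M_\varepsilon\le T$, Theorem 2 gives
$$
HM_\varepsilon\le H\sqrt{TM_\varepsilon}\le\frac{\sqrt{17}\,\beta H(H-1)\sqrt{SAT}}{\varepsilon_\kappa}
=2\beta H\Big(\frac2\kappa\Big)^H\sqrt{SATH}\le B(T).
$$
This proves (a). It also proves (c), because by (1) the nonzero terms in (c) are exactly the episodes counted in $M_{\varepsilon_\kappa}$.

For (d), some policy has $\mathbb P^{\pi,P^\star}(G<v^\star)=\tau-\gamma<\tau-\varepsilon$. By (1) and the monotonicity of quantiles, the optimal value at level $\tau-\varepsilon$ is still $v^\star$. Theorem 2, applied at that level, counts the episodes with $\mathbb P^{\pi^t,P^\star}(G<v^\star)\ge\tau$. These are exactly the episodes that are suboptimal at level $\tau$, and each costs at most $H$. ∎

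### 6.4 Technical Lemmas

**Lemma 1 (Confidence event; cf. [6]).** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* For an unvisited triple $(h,s,a)$, the distance in the definition of $\mathcal E$ is $1<\beta=f(0)$.

For each triple, draw in advance an i.i.d. sequence from $p=P_h^\star(\cdot|s,a)$, and use its $n$-th term at the $n$-th visit. This does not change the law of the interaction. The empirical law $\widehat p_n$ of the first $n$ terms satisfies
$$
\|\widehat p_n-p\|_1=2\max_U\big(\widehat p_n(U)-p(U)\big),
$$
where $U$ ranges over the $2^S-2$ nonempty proper sets of states.

Hoeffding's inequality gives $\mathbb P(\widehat p_n(U)-p(U)\ge x)\le e^{-2nx^2}$ for $x>0$. Take $x=\beta/(2\sqrt n)$ and apply a union bound over $U$, the triples, and $1\le n\le T$. The failure probability is at most $SATH(2^S-2)e^{-\beta^2/2}$, which is at most $\delta$ by (2). ∎

**Lemma 2 (Simulation; cf. [7, 5]).** For every policy $\pi$, kernel $P$ and real $v$,
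$$
\big|\mathbb P^{\pi,P^\star}(G<v)-\mathbb P^{\pi,P}(G<v)\big|
\le\mathbb E^{\pi,P^\star}\sum_{h=0}^{H-2}\tfrac12\big\|P_h(\cdot|S_h,A_h)-P_h^\star(\cdot|S_h,A_h)\big\|_1 .
$$

*Proof.* Run $\pi$ under both kernels from $\bar s$. While the two trajectories agree, couple their next states maximally, so that they differ with probability equal to half the $\ell_1$ distance between the two transition laws. After they separate, run them independently.

The probability that they first separate at transition $h$ is at most the expectation of the $h$-th summand. If they do not separate at any of the transitions $0,\dots,H-2$, their returns are equal. ∎
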